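\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Linear Convergence of Block Mirror Descent for\\ Kullback-Leibler NMF on Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) with the Kullback-Leibler (KL) divergence is a common low-rank model for counts. Hien and Gillis proved that block mirror descent (BMD) converges to a stationary point when the factors are bounded below by $\varepsilon>0$. Their theorem gives no rate. We first show that, for each sparsity pattern and all data outside an algebraic hypersurface, the objective satisfies the {\L}ojasiewicz inequality with exponent $1/2$ at every stationary point. No uniqueness, rank, strict complementarity or second-order condition is assumed. Second, we deduce that for such data BMD converges linearly from every initial point, and that only $O(\log(1/\delta))$ of its iterates fail to be $\delta$-stationary. The same holds for the lower-bounded multiplicative updates, and for a variant of BMD that handles $\varepsilon=0$. Finally, we show that exceptional data do exist: for every $\gamma>0$, there is an integer matrix on which BMD can converge as slowly as $k^{-\gamma}$.

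\medskip
\noindent\textbf{Keywords:} nonnegative matrix factorization $\cdot$ Kullback-Leibler divergence $\cdot$ mirror descent $\cdot$ linear convergence $\cdot$ {\L}ojasiewicz exponent
\end{abstract}

\section{Introduction}

Let $V\in\R^{m\times n}_+$ be a data matrix with no zero row or column, and let $r$ be a positive integer. NMF approximates $V$ by a product $WH$ with $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$. Writing $\Omega=\{(i,j):V_{ij}>0\}$ for the support of $V$, the KL divergence between $V$ and $WH$ is
\[
D(V|WH)=\sum_{i,j}(WH)_{ij}+\sum_{(i,j)\in\Omega}\Big(V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}-V_{ij}\Big).
\]
For $\varepsilon\ge0$, we consider
\begin{equation}\label{eq:nmf}
\min_{W,H}\ D(V|WH)\quad\text{such that}\quad W\ge\varepsilon,\ H\ge\varepsilon,
\end{equation}
with entrywise inequalities. The case $\varepsilon=0$ is KL NMF, that is, maximum likelihood estimation under Poisson noise. The case $\varepsilon>0$ is its perturbed version. We identify $(W,H)$ with a vector $x\in\R^N$, where $N=(m+n)r$.

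\subsection{Motivation}

Hien and Gillis \cite[Theorem 2]{HG} proved that, for $\varepsilon>0$, the BMD iterates converge to a stationary point of \eqref{eq:nmf}. We ask how fast they converge.

The usual arguments for a linear rate need a nondegenerate limit, and NMF has degenerate solutions on open sets of data. For example, let $m=n=r=2$, let $V$ be positive and invertible, and let $\varepsilon>0$ be small. The minimizers are the feasible pairs $(W,W^{-1}V)$. They form a four-dimensional set, on whose boundary some constraints are active with zero multipliers. In general, the limit may also be a saddle point, or have factors of deficient rank.

Sard's theorem does not remove these difficulties directly. The data interact with $(W,H)$ only through $WH$, so perturbing $V$ does not separate two factorizations of the same matrix. We use generic data only to control the product $WH$. What remains of the objective is then a quadratic function of $(W,H)$, and quadratic functions have exponent $1/2$ however degenerate they are.

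\subsection{Contribution and outline}

We obtain three sets of results.

\begin{enumerate}
\item In Section~\ref{sec:prop}, we prove that for generic data the error in $WH$ is bounded linearly by the stationarity residual. We deduce the {\L}ojasiewicz inequality with exponent $1/2$ at all stationary points, for any $\varepsilon\ge0$. Here ``generic'' means that the nonzero entries of $V$ avoid the zeros of one polynomial, so sparse data are covered. The result also applies to NMF with the Frobenius norm.

\item After recalling earlier work in Section~\ref{sec:old}, we strengthen the theorem of Hien and Gillis in Section~\ref{sec:new}. For generic data, their algorithm converges linearly from every initial point, with a ratio that does not depend on that point. The number of iterates with residual above $\delta$ is $O(\log(1/\delta))$, where the standard descent estimate gives $O(\delta^{-2})$. This is our main result, Theorem~\ref{thm:main}. It also covers the multiplicative updates, and Theorem~\ref{thm:zero} extends it to $\varepsilon=0$ with a shifted kernel. We know of no earlier linear rate for \eqref{eq:nmf} that holds for arbitrary $r$ without a hypothesis on the limit point.

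\item In Section~\ref{sec:slow}, we show that a condition on the data is necessary. Without one, there is no rate $O(k^{-\gamma})$ with a universal $\gamma>0$.
\end{enumerate}

The longer proofs are in Appendix~\ref{app}.

\section{Generic properties of KL NMF}\label{sec:prop}

\subsection{A class of problems containing KL NMF}

For a differentiable function $\psi$, let $\mathcal B_\psi(v,y)=\psi(v)-\psi(y)-\langle\nabla\psi(y),v-y\rangle$. We study the family
\begin{equation}\label{eq:class}
\min_{x\in\mathcal D}\ f_v(x):=q(x)+\mathcal B_\psi\big(v,\pi(x)\big),
\qquad \mathcal D=\{x\in\mathcal X:\pi(x)\in\mathcal O\},
\end{equation}
indexed by the data $v\in\mathcal O$.

\begin{assumption}\label{as:class}
(i) $\mathcal X\subset\R^N$ is a polyhedron, given by finitely many linear inequalities.

(ii) $q:\R^N\to\R$ and $\pi:\R^N\to\R^d$ are polynomial of degree at most two.

(iii) $\mathcal O\subset\R^d$ is open and semialgebraic, $\psi:\mathcal O\to\R$ is real analytic, and $\nabla^2\psi$ is semialgebraic and invertible at every point.
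\end{assumption}

Problem \eqref{eq:nmf} is the case
\[
\mathcal X=[\varepsilon,\infty)^N,\quad v=V_\Omega,\quad \pi(x)=(WH)_\Omega,\quad q(x)=\sum_{(i,j)\notin\Omega}(WH)_{ij},
\]
with $\mathcal O=(0,\infty)^\Omega$ and $\psi(y)=\sum_a y_a\log y_a$. The set $\mathcal D$ then consists of the feasible points with finite objective. The choice $\psi=\frac12\|\cdot\|^2$ gives the Frobenius norm, and $\nabla^2\psi(y)=\mathrm{Diag}(y_a^{\beta-2})$ gives the $\beta$-divergences with rational $\beta$. Linear and quadratic penalties can be included in $q$.

\subsection{Stationary points}

Let $N_{\mathcal X}(x)$ be the normal cone to $\mathcal X$ at $x$. The \emph{residual} at $x\in\mathcal D$ is
\[
R_v(x)=\dist\big(0,\nabla f_v(x)+N_{\mathcal X}(x)\big).
\]
We omit the subscript when $v$ is fixed. A point is \emph{stationary}, or a KKT point, if $R(x)=0$. It is \emph{$\delta$-stationary} if $R(x)\le\delta$. The function $R$ is lower semicontinuous, because the normal cone has a closed graph. It is also semialgebraic in $(v,x)$, because
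\[
\nabla f_v(x)=\nabla q(x)+\pi'(x)^\top\nabla^2\psi(\pi(x))\,(\pi(x)-v).
\]

Let $\mathcal L(x)$ be the subspace orthogonal to the normals of the constraints active at $x$. Only finitely many such subspaces occur. We write $\Pi_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$. Since $N_{\mathcal X}(x)\subset\mathcal L(x)^\perp$,
\begin{equation}\label{eq:face}
\|\Pi_{\mathcal L(x)}\nabla f(x)\|\le R(x).
\end{equation}

For every $v$, the set of stationary values
\[
\mathcal C=\{f(x):x\in\mathcal D,\ R(x)=0\}
\]
is finite. Indeed, the stationary set is semialgebraic, so it is a finite union of connected $C^1$ manifolds with constant active set. By \eqref{eq:face}, $f$ is constant on each of them.

\subsection{An error bound for the product}

\begin{proposition}\label{prop:eb}
Under Assumption~\ref{as:class}, there is a nonzero polynomial $P$ on $\R^d$ with the following property. If $v\in\mathcal O$ and $P(v)\ne0$, then for each $\bar x\in\mathcal D$ there is $C>0$ such that
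\begin{equation}\label{eq:eb}
\|\pi(x)-\pi(\bar x)\|\le C\,R_v(x)\qquad\text{for all $x\in\mathcal D$ near $\bar x$.}
\end{equation}
If $\mathcal X,\mathcal O,q,\pi$ and $\nabla^2\psi$ are defined over $\mathbb Q$, then $P$ can be chosen with integer coefficients.
\end{proposition}

The proof is in Appendix~\ref{app:eb}. It adapts to polyhedral constraints the mechanism behind Teissier's idealistic Bertini theorem \cite{Teissier} and the strict Thom condition \cite{KP}: at a generic parameter, derivatives with respect to the parameter are controlled by derivatives with respect to the variables. This is useful here because $\nabla_vf_v(x)=\nabla\psi(v)-\nabla\psi(\pi(x))$ locally determines $\pi(x)$.

\subsection{The {\L}ojasiewicz inequality with exponent $1/2$}

The bound \eqref{eq:eb} concerns the product only. We now use the fact that $\pi$ is quadratic.

\begin{proposition}\label{prop:pl}
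Let Assumption~\ref{as:class} hold, and let $v$ be such that \eqref{eq:eb} holds at every $\bar x\in\mathcal D$.

(i) For each stationary point $\bar x$, there is $C>0$ such that
\begin{equation}\label{eq:pl}
|f(x)-f(\bar x)|\le C\,R(x)^2\qquad\text{for all $x\in\mathcal D$ near $\bar x$.}
\end{equation}

(ii) If $\mathcal C\neq\emptyset$, then for each compact $K\subset\mathcal D$ there is $\mu\in(0,1]$ such that
\begin{equation}\label{eq:global}
R(x)^2\ge\mu\,\dist(f(x),\mathcal C)\qquad\text{for all }x\in K.
\end{equation}
\end{proposition}

\begin{proof}
(i) Let $\ell=\mathcal B_\psi(v,\cdot)$ and $\bar y=\pi(\bar x)$, and define
\[
Q(x)=q(x)+\langle\nabla\ell(\bar y),\pi(x)\rangle .
\]
This is a polynomial of degree at most two, and $\nabla Q(\bar x)=\nabla f(\bar x)$. Let $A$ be its constant Hessian. Taylor's formula for $\ell$ gives, near $\bar x$,
\begin{equation}\label{eq:taylor}
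\begin{aligned}
f(x)-f(\bar x)&=Q(x)-Q(\bar x)+O(\|\pi(x)-\bar y\|^2),\\
\nabla f(x)&=\nabla Q(x)+O(\|\pi(x)-\bar y\|).
\end{aligned}
\end{equation}
By \eqref{eq:eb}, the two remainders are $O(R(x)^2)$ and $O(R(x))$.

It suffices to fix a subspace $\mathcal L$ and treat the points $x$ with $\mathcal L(x)=\mathcal L$. If $\Pi_{\mathcal L}\nabla f(\bar x)\ne0$, then by \eqref{eq:face} their residuals are bounded away from zero near $\bar x$, and \eqref{eq:pl} holds.

Suppose that $\Pi_{\mathcal L}\nabla f(\bar x)=0$. For $x$ near $\bar x$, every constraint active at $x$ is active at $\bar x$. Hence $u=x-\bar x$ belongs to $\mathcal L$. With the symmetric matrix $M=\Pi_{\mathcal L}A\Pi_{\mathcal L}$ and its pseudoinverse $M^\dagger$, we have
\[
\Pi_{\mathcal L}\nabla Q(x)=Mu,\qquad
Q(x)-Q(\bar x)=\tfrac12\langle u,Mu\rangle=\tfrac12\langle Mu,M^\dagger Mu\rangle .
\]
By \eqref{eq:face} and the second line of \eqref{eq:taylor}, $\|Mu\|=O(R(x))$. Thus $|Q(x)-Q(\bar x)|=O(R(x)^2)$, and the first line of \eqref{eq:taylor} gives \eqref{eq:pl}.

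(ii) Near a stationary point, \eqref{eq:global} follows from (i). Near any other point of $\mathcal D$, $R$ is bounded away from zero and $f$ is bounded. We conclude by compactness.
\end{proof}

The restriction to degree two is needed. For $f_v(x)=\frac12(x^3-v)^2$, inequality \eqref{eq:pl} fails at $\bar x=0$ for every $v$.

\subsection{Generic data for KL NMF}\label{sec:generic}

Fix $m,n,r$ and $\Omega$. Apply Proposition~\ref{prop:eb} to the KL objective on each of the polyhedra $[1,\infty)^N$, $[0,\infty)^N$ and $[0,1]^N$. Let $P_\Omega$ be the product of the three resulting integer polynomials.

\begin{definition}\label{def:generic}
A matrix $V$ with support $\Omega$ is \emph{generic} (for the rank $r$) if $P_\Omega(V_\Omega)\ne0$.
\end{definition}

For $t>0$ we have $D(t^2V|(tW)(tH))=t^2D(V|WH)$. Therefore \eqref{eq:eb}, \eqref{eq:pl} and \eqref{eq:global} hold on $[\varepsilon,\infty)^N$ if $V/\varepsilon^2$ is generic, on $[0,\infty)^N$ if $V$ is generic, and on $[0,B]^N$ if $V/B^2$ is generic.

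For fixed $\varepsilon>0$, the condition on $V/\varepsilon^2$ holds on an open set of full measure in $(0,\infty)^\Omega$. It thus holds almost surely after an arbitrarily small perturbation, with a density, of the nonzero entries of any $V$.

It is also typical for large counts. Suppose that the $V_{ij}$ are independent Poisson variables with means at least $\Lambda$. Each of their atoms has mass $O(\Lambda^{-1/2})$. The Schwartz--Zippel bound, applied with the full support to $P_\Omega(V/\varepsilon^2)\prod_{i,j}V_{ij}$, shows that $V/\varepsilon^2$ is positive and generic with probability $1-O(\Lambda^{-1/2})$. The implied constant depends only on $m,n,r$.

\section{Existing algorithms and guarantees}\label{sec:old}

One iteration of each algorithm below updates all columns of $H$ and then all rows of $W$. We describe the update of the column $h=H_{:,j}$, and write $g$ for the gradient of $D(V|WH)$ with respect to $h$. The rows of $W$ are treated symmetrically.

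\subsection{Block mirror descent}

BMD \cite{HG} uses the update
\begin{equation}\label{eq:bmd}
h_l^+=\max\Big\{\varepsilon,\ \frac{h_l}{1+h_lg_l/L}\Big\},\qquad L=\sum_iV_{ij},\quad l=1,\dots,r.
\end{equation}
This is a mirror step for the Burg entropy $-\sum_l\log h_l$, relative to which the objective is $L$-smooth in $h$ \cite[Lemma 7]{BBT}. The convergence proof in \cite{HG} requires $\varepsilon>0$ and follows the scheme of \cite{BST}. Chen, Fan and So \cite{CFS} recently proved convergence of Bregman methods up to the boundary for a class of kernels with closed domain, which does not include the Burg entropy.

\subsection{Multiplicative updates and Newton-type methods}

The multiplicative updates (MU) of Lee and Seung \cite{LS}, with the lower bound used in \cite{TH}, are
\begin{equation}\label{eq:mu}
h_l^+=\max\Big\{\varepsilon,\ \frac{\omega_l}{\sum_iW_{il}}\Big\},\qquad \omega_l=h_l\sum_i\frac{V_{ij}W_{il}}{(Wh)_i}.
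\end{equation}
For $\varepsilon>0$, their limit points are stationary; see \cite[Section 3.1]{HG}. Lesens, Cohen and U\c{c}ar \cite{LCU} obtain stationarity of limit points for a Newton-type method on the same problem.

\subsection{Rates of convergence}

For $\varepsilon>0$, the objective is analytic. The method of Attouch and Bolte \cite{AB} therefore gives a rate $O(k^{-\gamma})$ for an unspecified $\gamma>0$. It gives a linear rate if the {\L}ojasiewicz exponent at the limit is $1/2$, and the difficulty is to verify this. The local stability of MU was studied in \cite{BBV}. Linear rates for KL regression, where one factor is fixed, are given in \cite{CDFS}.

Two lines of work are closest to ours. The first consists of the error bounds of Luo and Tseng \cite{LT} and the calculus of exponents of Li and Pong \cite{LP}. These cover quadratic functions on polyhedra, and strongly convex losses composed with \emph{linear} maps. The last step in the proof of Proposition~\ref{prop:pl}(i) is an elementary instance of that theory. The map $(W,H)\mapsto WH$ is not linear, and Section~\ref{sec:slow} shows that the exponent can then be arbitrarily close to $1$.

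The second line concerns generic problems. Drusvyatskiy, Ioffe and Lewis \cite{DIL} obtain nondegeneracy from generic linear perturbations of all the variables. Such perturbations destroy the scaling invariance of the NMF objective, so they cannot come from a change of $V$. Hu and Li \cite{HL} and Hu and Ye \cite{HY} prove linear convergence on generic data for rank-one and orthogonal tensor approximation. They do so by showing that the relevant critical points are nondegenerate, which is false for NMF.

\section{New convergence guarantees}\label{sec:new}

We first treat the class \eqref{eq:class}, and then specialize to KL NMF.

\subsection{The BMD method}

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_s$. A \emph{block step} from $x$ replaces $x_i$ by
\begin{equation}\label{eq:step}
x_i^+\in\argmin_{u\in\mathcal X_i}\ \langle\nabla_if(x),u\rangle+\mathcal B_\kappa(u,x_i)
\end{equation}
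and keeps the other blocks. The convex kernel $\kappa$ absorbs the step size and may change at each step. The iterate $x^{k+1}$ is obtained from $x^k$ by block steps for $i=1,\dots,s$.

\begin{assumption}\label{as:run}
There are a compact set $K\subset\mathcal D$ and constants $0<\underline\sigma\le\overline\sigma$ such that every block step satisfies:

(i) $f(x^+)\le f(x)+\langle\nabla_if(x),x_i^+-x_i\rangle+\mathcal B_\kappa(x_i^+,x_i)$;

(ii) $x,x^+\in K$, and $\kappa$ is $C^2$ near the segment $[x_i,x_i^+]$, with $\underline\sigma I\preceq\nabla^2\kappa\preceq\overline\sigma I$ on it.
\end{assumption}

The optimality condition of \eqref{eq:step} gives
$\langle\nabla_if(x),x_i^+-x_i\rangle\le-\mathcal B_\kappa(x_i^+,x_i)-\mathcal B_\kappa(x_i,x_i^+)$.
Hence condition (i) alone implies
\begin{equation}\label{eq:mono}
f(x^+)\le f(x)-\mathcal B_\kappa(x_i,x_i^+)\le f(x).
\end{equation}

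\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:class} and~\ref{as:run} hold. Suppose that \eqref{eq:eb} holds at every $\bar x\in\mathcal D$, as is the case when $P(v)\ne0$. There are $\theta\in(0,1)$ and $C>0$, depending only on the problem and on $K,\underline\sigma,\overline\sigma$, such that:

(i) $x^k$ converges to a stationary point $x^*$, with $\|x^k-x^*\|=O(\theta^k)$ and
\[
f(x^{k+1})-f(x^*)\le\theta^2\big(f(x^k)-f(x^*)\big)\quad\text{for all large }k;
\]

(ii) for each $\delta\in(0,\frac12]$, at most $C\log(1/\delta)$ indices $k\ge0$ satisfy $R(x^k)>\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Part (ii) counts over the whole run, including any passages near saddle points. It relies on the absolute value in \eqref{eq:pl}.

\subsection{BMD for KL NMF}

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, and suppose that $V/\varepsilon^2$ is generic. There is $\theta\in(0,1)$, depending only on $V$, $r$ and $\varepsilon$, such that BMD \eqref{eq:bmd} has the following properties from every feasible initial point.

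(i) The iterates converge to a stationary point $(W^*,H^*)$ of \eqref{eq:nmf}, and
\[
\|W^k-W^*\|_F+\|H^k-H^*\|_F=O(\theta^k),\qquad
D(V|W^kH^k)-D(V|W^*H^*)=O(\theta^{2k}).
\]

(ii) For each $\delta\in(0,\frac12]$, at most $C\log(1/\delta)$ iterates are not $\delta$-stationary. The constant $C$ depends only on $V$, $r$, $\varepsilon$ and an upper bound $D_0$ on $D(V|W^0H^0)$.

The same statements hold for MU \eqref{eq:mu}.
\end{theorem}

\begin{proof}
The update \eqref{eq:bmd} is the block step \eqref{eq:step} with $\kappa(u)=-L\sum_l\log u_l$. The update \eqref{eq:mu} is the block step with $\kappa(u)=-\sum_l\omega_l\log u_l$.

Let $\phi$ be the objective as a function of the column being updated. Jensen's inequality with the weights $W_{il}h_l/(Wh)_i$ gives, for $u>0$,
\[
\phi(u)-\phi(h)\le\sum_{i,l}W_{il}(u_l-h_l)-\sum_l\omega_l\log\frac{u_l}{h_l}
=\langle g,u-h\rangle+\sum_l\omega_l\Big(\frac{u_l}{h_l}-1-\log\frac{u_l}{h_l}\Big).
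\]
This is the majorization of \cite{LS}. Since $0<\omega_l\le L$, Assumption~\ref{as:run}(i) holds for both methods.

By \eqref{eq:mono}, all the points visited lie in $K=\{x\ge\varepsilon:f(x)\le D_0\}$. On $K$, the entries of $WH$ are bounded, and $\varepsilon W_{il}$ and $\varepsilon H_{lj}$ are at most $(WH)_{ij}$. Thus $K$ is compact. The weights $\omega_l$ are positive and continuous on $K$, so Assumption~\ref{as:run}(ii) holds with constants depending only on $V,r,\varepsilon,D_0$. By Section~\ref{sec:generic}, Theorem~\ref{thm:general} applies.

Finally, $f(x^k)$ tends to an element of the finite set $\mathcal C$. Applying Theorem~\ref{thm:general} to a tail of the sequence, with $D_0=1+\max\mathcal C$, gives a ratio $\theta$ that does not depend on the initial point.
\end{proof}

\subsection{The case $\varepsilon=0$}

For $\varepsilon=0$, the update \eqref{eq:bmd} reads $1/h_l^+=1/h_l+g_l/L$. Along a convergent run the gradients are bounded, so no entry can decay faster than a multiple of $1/k$. Linear convergence to a point with a zero entry therefore requires another kernel.

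Fix $\tau>0$ and $B>0$ with $B^2>\sum_{i,j}V_{ij}$. \emph{Shifted BMD} performs the steps \eqref{eq:step} on $\mathcal X_i=[0,B]^r$ with $\kappa(u)=-L\sum_l\log(u_l+\tau)$. Explicitly,
\[
h_l^+=\max\Big\{0,\frac1{\zeta_l}-\tau\Big\},\qquad
\zeta_l=\max\Big\{\frac1{h_l+\tau}+\frac{g_l}{L},\ \frac1{B+\tau}\Big\}.
\]
At each block step, $L$ starts at its value in \eqref{eq:bmd} and is doubled until Assumption~\ref{as:run}(i) holds.

\begin{theorem}\label{thm:zero}
Suppose that $V/B^2$ is generic. From every point of $[0,B]^N$ with finite objective, shifted BMD uses a bounded number of doublings per step and converges to a KKT point of \eqref{eq:nmf} with $\varepsilon=0$. The rates in Theorem~\ref{thm:main}(i) hold, with $\theta$ depending only on $V,r,B,\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:zero}.

\section{Examples with exceptional data}\label{sec:slow}

The next result shows that the genericity assumption cannot be removed from Theorem~\ref{thm:main}. We take $\varepsilon=1$; other positive values follow by scaling.

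\begin{theorem}\label{thm:slow}
(i) For every $\gamma>0$, there are an integer $r$, a positive integer matrix $V\in\R^{r\times r}$, an initial point and $c>0$ such that BMD converges to a global minimizer $x^*$ of \eqref{eq:nmf} and
\begin{equation}\label{eq:slow}
\|x^k-x^*\|\ge c\,k^{-\gamma}\qquad\text{for all }k\ge1.
\end{equation}

(ii) Let $r=2$ and $V=\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$. For every $\gamma>1/2$, there is a nonempty open set of initial points from each of which BMD converges to a global minimizer $x^*$ and \eqref{eq:slow} holds for some $c>0$.
\end{theorem}

The matrices in (i) are circulant. For circulant factors, an exact NMF of such a matrix amounts to factoring the polynomial $(1+z)^{2p}$. A perturbation of size $t^{2p}$ moves the roots of this polynomial by $t$, which makes the objective very flat. The details are in Appendix~\ref{app:slow}.

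\section{Conclusion}

For generic data with any given support, KL NMF satisfies the {\L}ojasiewicz inequality with exponent $1/2$ at all its stationary points. Consequently, the BMD algorithm of Hien and Gillis converges linearly from every initial point. So do the lower-bounded MU and, for $\varepsilon=0$, shifted BMD. On exceptional data, BMD can be slower than any prescribed polynomial rate.

We do not give explicit bounds on $\theta$, on $C$ or on the degree of $P_\Omega$, and the constants may deteriorate as $\varepsilon\to0$ or as the data approach the exceptional set. As in \cite{HG}, the limit is only guaranteed to be stationary. Estimating $\theta$ under a statistical model for $V$ remains open.

\begin{thebibliography}{99}

\bibitem{AB} Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. \textbf{116}, 5--16 (2009)

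\bibitem{BBV} Badeau, R., Bertin, N., Vincent, E.: Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization. IEEE Trans. Neural Netw. \textbf{21}, 1869--1881 (2010)

\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. \textbf{42}, 330--348 (2017)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)

\bibitem{BST} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. \textbf{146}, 459--494 (2014)

\bibitem{CFS} Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)

\bibitem{CDFS} Chirinos-Rodr\'iguez, J., Daniele, C., F\'evotte, C., Soubies, E.: On the linear convergence of Bregman proximal gradient methods with applications to Kullback--Leibler regression. arXiv:2607.05539 (2026)

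\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84}, 497--540 (1996)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. \textbf{26}, 513--534 (2016)

\bibitem{HG} Hien, L.T.K., Gillis, N.: Algorithms for nonnegative matrix factorization with the Kullback-Leibler divergence. J. Sci. Comput. \textbf{87}, 93 (2021). arXiv:2010.01935

\bibitem{HL} Hu, S., Li, G.: Convergence rate analysis for the higher order power method in best rank one approximations of tensors. Numer. Math. \textbf{140}, 993--1031 (2018)

\bibitem{HY} Hu, S., Ye, K.: Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. Math. Program. \textbf{199}, 1305--1364 (2023)

\bibitem{KMP} Kurdyka, K., Mostowski, T., Parusi\'nski, A.: Proof of the gradient conjecture of R. Thom. Ann. of Math. \textbf{152}, 763--792 (2000)

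\bibitem{KP} Kurdyka, K., Parusi\'nski, A.: $w_f$-stratification of subanalytic functions and the {\L}ojasiewicz inequality. C. R. Acad. Sci. Paris S\'er. I \textbf{318}, 129--133 (1994)

\bibitem{LS} Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. In: Advances in Neural Information Processing Systems 13, 556--562 (2001)

\bibitem{LCU} Lesens, D., Cohen, J.E., U\c{c}ar, B.: An efficient Newton algorithm for nonnegative matrix factorization with the Kullback-Leibler divergence. arXiv:2607.13919 (2026)

\bibitem{LP} Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. \textbf{18}, 1199--1232 (2018)

\bibitem{LT} Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. \textbf{46}, 157--178 (1993)

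\bibitem{Paw} Paw{\l}ucki, W.: Le th\'eor\`eme de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. \textbf{32}, 555--560 (1984)

\bibitem{TH} Takahashi, N., Hibi, R.: Global convergence of modified multiplicative updates for nonnegative matrix factorization. Comput. Optim. Appl. \textbf{57}, 417--440 (2014)

\bibitem{Teissier} Teissier, B.: The hunting of invariants in the geometry of discriminants. In: Real and Complex Singularities (Oslo, 1976), 565--678. Sijthoff and Noordhoff (1977)

\end{thebibliography}

\appendix

\section{Technical proofs}\label{app}

We use standard facts about semialgebraic and globally subanalytic sets \cite{BCR,DM}: stability under first-order definitions, definable choice, and $C^1$ cell decomposition. We also use that a globally subanalytic function of $t>0$ is either zero near $0$ or asymptotic to $ct^a$, with $c\ne0$ and $a\in\mathbb Q$.

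\subsection{Proof of Proposition~\ref{prop:eb}}\label{app:eb}

We need Puiseux's theorem with parameters \cite{Paw}. We recall its short proof in the semialgebraic case.

\begin{lemma}\label{lem:puiseux}
Let $U\subset\R^d$ be an open ball, and let $\xi:U\times(0,1)\to\R^N$ be semialgebraic, with $\xi(v,\cdot)$ bounded for each $v$. There are an open ball $U'\subset U$, an integer $p\ge1$, a number $t_0\in(0,1)$ and an analytic map $x:U'\times(-t_0,t_0)\to\R^N$ such that $x(v,t)=\xi(v,t^p)$ for $0<t<t_0$.
\end{lemma}

\begin{proof}
Each coordinate satisfies an equation $A_i(v,\eta,\xi_i(v,\eta))=0$, where $A_i$ is a nonzero squarefree polynomial. Take the leading coefficients and the discriminants of the $A_i$ in the last variable. Their product has the form $\eta^bu(v,\eta)$ with $u(\cdot,0)\not\equiv0$.

The discontinuity set of $\xi$ has dimension at most $d$, so its frontier has dimension less than $d$. We can therefore choose $v_0\in U$ such that $u(v_0,0)\ne0$ and $\xi$ is continuous at all $(v,\eta)$ near $(v_0,0)$ with $\eta>0$.

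Over the product of a small complex polydisc around $v_0$ and a small punctured disc, the roots of each $A_i$ form a finite unramified covering. After a substitution $\eta=t^p$, they become single-valued holomorphic functions with at most a pole along $t=0$. By continuity, $\xi_i(v,t^p)$ agrees with one of them for real $v$ near $v_0$ and small $t>0$. Boundedness forces the Laurent coefficients of negative order to vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
Let $\mathcal E$ be the set of $v\in\mathcal O$ for which there is $\bar x\in\mathcal D$ such that, for every $\eta\in(0,1)$, some $x\in\mathcal D$ satisfies
\begin{equation}\label{eq:bad}
\|x-\bar x\|<\eta\qquad\text{and}\qquad R_v(x)<\eta\,\|\pi(x)-\pi(\bar x)\|.
\end{equation}
If $v\notin\mathcal E$, then \eqref{eq:eb} holds at every $\bar x$.

By the Tarski--Seidenberg theorem, $\mathcal E$ is described by sign conditions on finitely many nonzero polynomials. These have integer coefficients if the problem is defined over $\mathbb Q$. Let $P$ be their product. A point of $\mathcal E$ with $P(v)\ne0$ is interior to $\mathcal E$, so it suffices to show that $\mathcal E$ has empty interior.

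\emph{Step 1: an analytic family of bad curves.} Suppose that $\mathcal E$ contains an open ball $U$. By definable choice, there are semialgebraic maps $\bar x(v)$ and $\xi(v,\eta)$ such that $x=\xi(v,\eta)$ satisfies \eqref{eq:bad} with $\bar x=\bar x(v)$. Let $x(v,t)$ be the analytic map given by Lemma~\ref{lem:puiseux}. Then $x(v,0)=\bar x(v)\in\mathcal D$. After shrinking $U'$ and $t_0$, the map $y(v,t)=\pi(x(v,t))$ takes its values in $\mathcal O$.

The slack of each constraint at $x(v,t)$ is analytic. It is either identically zero, or a power of $t$ times an analytic function that does not vanish identically on $\{t=0\}$. After shrinking again, the active set is the same for all $v\in U'$ and $0<t<t_0$. Let $\mathcal L$ be the corresponding subspace. All first derivatives of $x(v,t)$ lie in $\mathcal L$. Define the analytic functions
\[
F(v,t)=f_v(x(v,t)),\qquad G(v,t)=\Pi_{\mathcal L}\nabla f_v(x(v,t)).
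\]
The chain rule gives
\begin{align}
\partial_tF&=\langle G,\partial_tx\rangle,\label{eq:dt}\\
\nabla_vF&=\nabla\psi(v)-\nabla\psi(y)+(\partial_vx)^\top G.\label{eq:dv}
\end{align}

\emph{Step 2: comparison of Taylor coefficients.} The strict inequality in \eqref{eq:bad} implies $y(v,t)\ne y(v,0)$ for $t>0$. Hence there is $a\ge1$ such that
\[
y(v,t)=y_0(v)+t^ay_a(v)+O(t^{a+1}),\qquad y_a\not\equiv0.
\]
By \eqref{eq:face} and \eqref{eq:bad}, for each $v$ and as $t\downarrow0$,
\[
\|G(v,t)\|\le t^p\,\|y(v,t)-y_0(v)\|=O(t^{a+1}).
\]
So the coefficients of $t^0,\dots,t^a$ in $G$ vanish on $U'$.

By \eqref{eq:dt}, the coefficient of $t^a$ in $F$ vanishes on $U'$. Its gradient, which is the coefficient of $t^a$ in $\nabla_vF$, then vanishes as well. By \eqref{eq:dv}, this coefficient equals $-\nabla^2\psi(y_0(v))\,y_a(v)$. Since $\nabla^2\psi$ is invertible, we get $y_a\equiv0$, a contradiction.
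\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

We start with the two usual descent estimates \cite{BST,HG}. They use only Assumption~\ref{as:run} and hold for every $v$. Write $f_k=f(x^k)$ and $s_k=\|x^{k+1}-x^k\|$. We claim that
\begin{equation}\label{eq:H}
f_k-f_{k+1}\ge c_1s_k^2,\qquad R(x^{k+1})\le c_2s_k,
\end{equation}
where $c_1=\underline\sigma/2$, $c_2=M\sqrt s+\overline\sigma$, and $M$ is a Lipschitz constant of $\nabla f$ on the compact set $K$.

The first estimate follows by summing \eqref{eq:mono} over the blocks. For the second, let $x^{k,i}$ be the point just before block $i$ is updated. By the optimality condition of \eqref{eq:step}, the vector
\[
\nabla_if(x^{k+1})-\nabla_if(x^{k,i})-\big(\nabla\kappa(x_i^{k+1})-\nabla\kappa(x_i^k)\big)
\]
belongs to $\nabla_if(x^{k+1})+N_{\mathcal X_i}(x_i^{k+1})$. Its norm is at most $Ms_k+\overline\sigma\|x_i^{k+1}-x_i^k\|$, which proves \eqref{eq:H}.

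By \eqref{eq:H}, $f_k$ decreases to a limit $f^*$, and $s_k$ and $R(x^k)$ tend to zero. All limit points are thus stationary, and $f^*\in\mathcal C$. Take $\mu$ from \eqref{eq:global} and set $c=c_1\mu/c_2^2$. Then
\begin{equation}\label{eq:key}
f_k-f_{k+1}\ge\frac{c_1}{c_2^2}R(x^{k+1})^2\ge c\,\dist(f_{k+1},\mathcal C).
\end{equation}

(i) Since $\mathcal C$ is finite, $\dist(f_{k+1},\mathcal C)=f_{k+1}-f^*$ for large $k$. Hence $f_{k+1}-f^*\le\theta^2(f_k-f^*)$ with $\theta=(1+c)^{-1/2}$. It follows that $s_k\le\sqrt{(f_k-f^*)/c_1}=O(\theta^k)$. Summing the tail gives (i).

(ii) The function $\chi(t)=\max\{\delta^2,\dist(t,\mathcal C)\}$ is positive and $1$-Lipschitz. If $R(x^{k+1})>\delta$, then \eqref{eq:key} and $\mu\le1$ give $f_k-f_{k+1}\ge c\,\chi(f_{k+1})$. Therefore
\[
\int_{f_{k+1}}^{f_k}\frac{dt}{\chi(t)}\ge\int_0^{c\chi(f_{k+1})}\frac{du}{\chi(f_{k+1})+u}=\log(1+c).
\]
The intervals $(f_{k+1},f_k)$ are disjoint. Let $J$ be an interval of length $\Delta\ge1$ containing $f(K)\cup\mathcal C$. Then
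\[
\int_J\frac{dt}{\chi(t)}\le\sum_{z\in\mathcal C}\int_{z-\Delta}^{z+\Delta}\frac{dt}{\max\{\delta^2,|t-z|\}}=2|\mathcal C|\Big(1+\log\frac{\Delta}{\delta^2}\Big).
\]
The number of indices with $R(x^k)>\delta$ is thus at most $1+2|\mathcal C|\big(1+\log(\Delta/\delta^2)\big)/\log(1+c)$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Let $\mathcal X=[0,B]^N$ and $K=\{x\in\mathcal X:f(x)\le f(x^0)\}$. The entries of $(WH)_\Omega$ are bounded away from zero on $K$, so $K$ is a compact subset of $\mathcal D$. Choose $\eta,M>0$ such that $f$ is smooth, with $\|\nabla f\|\le M$ and $\|\nabla^2f\|\le M$, at all points within distance $\eta$ of $K$.

The kernel is $L\sigma$-strongly convex on $[0,B]^r$, where $\sigma=(B+\tau)^{-2}$. A trial step from a point of $K$ therefore has length at most $M/(L\sigma)$. By Taylor's formula, it is accepted as soon as $L\sigma\ge\max\{M,M/\eta\}$. Accepted steps stay in $K$ by \eqref{eq:mono}. Hence the number of doublings is bounded, and Assumption~\ref{as:run} holds. Theorem~\ref{thm:general} gives linear convergence to a stationary point $(W,H)$ of $f$ on $[0,B]^N$. The ratio can be made independent of $x^0$ as in the proof of Theorem~\ref{thm:main}.

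It remains to remove the upper bounds. At $(W,H)$, a partial derivative can be positive only at an entry equal to $0$, and negative only at an entry equal to $B$. Thus all terms are nonpositive in the identity
\[
\sum_iW_{il}\frac{\partial f}{\partial W_{il}}=\sum_jH_{lj}\frac{\partial f}{\partial H_{lj}},
\]
which expresses the invariance of $f$ under rescaling of the $l$th component. Suppose that one of these derivatives is negative. Then both sums are negative, so there are $i,j$ with $W_{il}=H_{lj}=B$ and $\partial f/\partial H_{lj}<0$. However,
\[
H_{lj}\frac{\partial f}{\partial H_{lj}}=\sum_{i'}W_{i'l}H_{lj}-\sum_{i':V_{i'j}>0}V_{i'j}\frac{W_{i'l}H_{lj}}{(WH)_{i'j}}\ge B^2-\sum_{i'}V_{i'j}>0.
\]
So all partial derivatives are nonnegative, and they vanish at positive entries. These are the KKT conditions of \eqref{eq:nmf} with $\varepsilon=0$. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

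Throughout, $\varepsilon=1$ and $f(x)=D(V|WH)\ge0$. The next lemma shows that BMD cannot leave a flat region. Comparing $f$ with powers of the distance to the limit is an idea taken from the characteristic exponents of \cite{KMP}.

\begin{lemma}\label{lem:slow}
Let $\mathcal S\subset[1,\infty)^N$ be a polyhedron that one BMD iteration maps into itself. Let $\bar x$ be an isolated zero of $f|_{\mathcal S}$, and let $\lambda>2$ be irrational. If $x^0\in\mathcal S$ is close enough to $\bar x$ and $f(x^0)<\|x^0-\bar x\|^\lambda$, then $x^k\to\bar x$, and $\|x^k-\bar x\|\ge c\,k^{-1/(\lambda-2)}$ for some $c>0$ and all $k\ge1$.
\end{lemma}

\begin{proof}
The verification of Assumption~\ref{as:run} in the proof of Theorem~\ref{thm:main} did not use genericity. So \eqref{eq:H} holds, with constants $c_1,c_2$ attached to the set $\{x\ge1:f(x)\le1\}$. Put $\rho(x)=\|x-\bar x\|$ and $\Gamma=2\lambda c_2/c_1$.

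\emph{Step 1: a lower bound on the residual.} We claim that, for $x\in\mathcal S$ with $\rho(x)>0$ small enough,
\begin{equation}\label{eq:wall}
\rho(x)^\lambda\le f(x)\le2\rho(x)^\lambda\quad\Longrightarrow\quad\rho(x)R(x)\ge\Gamma f(x).
\end{equation}
Let $Z$ be the set of $x\in\mathcal S$ in a small ball around $\bar x$ with $\rho(x)R(x)<\Gamma f(x)$, and let $Y=\{(\rho(x),f(x)):x\in Z\}$. Both sets are bounded and globally subanalytic. Over a small interval $0<t<t_0$, the set $Y$ is a finite union of graphs and of bands between graphs. Each function involved is zero or asymptotic to a multiple of a rational power of $t$.

If the claim fails, $Y$ contains points $(t,y)$ with $t\to0$ and $t^\lambda\le y\le2t^\lambda$. Since $\lambda$ is irrational, infinitely many of them lie in one band, and this band contains
\[
\{(t,y):0<t<t_1,\ t^{\lambda_2}\le y\le t^{\lambda_1}\}
\]
for some $t_1>0$ and rationals $\lambda_1<\lambda<\lambda_2$. On this region, definable choice gives a map $x(t,y)\in Z$ with $\rho(x(t,y))=t$ and $f(x(t,y))=y$.

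By cell decomposition, each curve $y\mapsto x(t,y)$ splits into at most $M$ pieces, with $M$ independent of $t$, such that inside each piece the curve is $C^1$, has monotone coordinates and has a constant active set. Each piece has length at most $2Nt$. Along it, \eqref{eq:face} gives
\[
1=\langle\nabla f(x),\partial_yx\rangle\le R(x)\|\partial_yx\|\le\frac{\Gamma y}{t}\|\partial_yx\|.
\]
Dividing by $y$ and integrating yields $(\lambda_2-\lambda_1)\log(1/t)\le2\Gamma NM$. This is false for small $t$, which proves \eqref{eq:wall}.

\emph{Step 2: convergence to $\bar x$.} Write $\rho_k=\rho(x^k)$. Fix a small $\rho_*>0$ such that \eqref{eq:wall} holds and $f>0$ on $\mathcal S\cap\{0<\rho\le\rho_*\}$. If $x^0$ is close enough to $\bar x$, then $f_0$ is smaller than the minimum of $f$ on $\mathcal S\cap\{\rho_*/2\le\rho\le\rho_*\}$, and $s_k\le\sqrt{f_0/c_1}<\rho_*/2$. Hence $\rho_k<\rho_*/2$ for all $k$. We may also assume that $f_0$ is smaller than every positive element of $\mathcal C$. Limit points are stationary, so they are zeros of $f$. Thus $x^k\to\bar x$.

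\emph{Step 3: $f_k<\rho_k^\lambda$ for all $k$.} Assume this at index $k$. Then $s_k\le\rho_k^{\lambda/2}/\sqrt{c_1}$. Since $\lambda>2$, choosing $\rho_*$ small ensures that
\begin{equation}\label{eq:ratio}
\rho_k^\lambda\le2\rho_{k+1}^\lambda.
\end{equation}
Suppose that $f_{k+1}\ge\rho_{k+1}^\lambda$. Since $f_{k+1}\le f_k<2\rho_{k+1}^\lambda$, we can apply \eqref{eq:wall} at $x^{k+1}$. With \eqref{eq:H}, this gives
\[
f_k-f_{k+1}\ge\frac{c_1}{c_2}s_kR(x^{k+1})\ge2\lambda s_k\rho_{k+1}^{\lambda-1}.
\]
On the other hand, convexity of $t\mapsto t^\lambda$ and \eqref{eq:ratio} give
\[
f_k-f_{k+1}<\rho_k^\lambda-\rho_{k+1}^\lambda\le\lambda\rho_k^{\lambda-1}s_k\le2\lambda s_k\rho_{k+1}^{\lambda-1}.
\]
This contradiction completes the induction. In particular, $\rho_k>0$ for all $k$.

\emph{Step 4: the rate.} For large $k$, let $j<k$ be the last index with $\rho_j\ge2\rho_k$. By \eqref{eq:ratio}, $\rho_j\le2\rho_{j+1}\le4\rho_k$. The Cauchy--Schwarz inequality and \eqref{eq:H} give
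\[
\rho_k\le\rho_j-\rho_k\le\sum_{i=j}^{k-1}s_i\le\sqrt{kf_j/c_1}\le\sqrt{k/c_1}\,(4\rho_k)^{\lambda/2}.
\]
Thus $\rho_k^{\lambda-2}\ge c_14^{-\lambda}/k$ for large $k$. Reducing the constant covers the remaining indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
(i) Choose an integer $p$ and an irrational $\lambda$ with $2+1/\gamma<\lambda<4p$. Let $m=n=r=2p+2$. We identify circulant $r\times r$ matrices with polynomials in $z$ of degree less than $r$, multiplied modulo $z^r-1$. The all-ones matrix is $E=1+z+\dots+z^{r-1}$. Define
\[
V=(r+2^{p+1})E+(1+z)^{2p}.
\]
Let $\mathcal S$ be the set of feasible circulant pairs. It is invariant under BMD. Indeed, the gradients with respect to $W$ and $H$ are circulant on $\mathcal S$, all row and column sums of $V$ are equal, and the updates of different columns of $H$, or of different rows of $W$, do not interact.

The points of $\mathcal S$ are the pairs $W=E+a$, $H=E+b$, where $a$ and $b$ have nonnegative coefficients. For them,
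\begin{equation}\label{eq:circ}
WH=\big(r+a(1)+b(1)\big)E+ab.
\end{equation}
Let $\bar x$ be given by $\bar a=2^{p-1}(1+z)$ and $\bar b=2^{1-p}(1+z)^{2p-1}$. Then $\bar a(1)=\bar b(1)=2^p$, so $f(\bar x)=0$.

We show that this zero is isolated in $\mathcal S$. Suppose that $WH=V$ with $(a,b)$ near $(\bar a,\bar b)$. Evaluating at $z=1$ gives $(r+a(1))(r+b(1))=(r+2^p)^2$. Hence $a(1)+b(1)\ge2^{p+1}$, with equality only if $a(1)=b(1)$. Comparing the coefficients of $z^{r-1}$ gives
\[
a(1)+b(1)+\sum_{i=0}^{r-1}a_ib_{r-1-i}=2^{p+1}.
\]
Therefore $a(1)=b(1)=2^p$ and $a_ib_{r-1-i}=0$ for all $i$. The coefficients $a_0,a_1,b_0,\dots,b_{2p-1}$ are positive, so $\deg a=1$ and $\deg b=2p-1$. By \eqref{eq:circ}, $ab=(1+z)^{2p}$ as ordinary polynomials. This forces $(a,b)=(\bar a,\bar b)$.

For small $t>0$, define $x_t\in\mathcal S$ by
\[
a_t=\alpha_t(1+z-t),\qquad b_t=\frac1{\alpha_t}\sum_{j=0}^{2p-1}t^j(1+z)^{2p-1-j},\qquad \alpha_t=\frac{\sqrt{4^p-t^{2p}}}{2-t}.
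\]
Then $a_tb_t=(1+z)^{2p}-t^{2p}$ and $a_t(1)=b_t(1)=2^p+O(t^{2p})$. By \eqref{eq:circ}, the product differs from $V$ by $O(t^{2p})$, so $f(x_t)=O(t^{4p})$. Moreover, $x_t\to\bar x$. The two coefficients of $a_t$ differ by $\alpha_tt$ while those of $\bar a$ are equal, so $\|x_t-\bar x\|$ is at least a constant times $t$. Thus $f(x_t)<\|x_t-\bar x\|^\lambda$ for small $t$. Lemma~\ref{lem:slow} applies with $x^0=x_t$, and $1/(\lambda-2)<\gamma$.

(ii) Let $\mathcal S=[1,\infty)^8$ and $\bar W=\bar H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so that $\bar W\bar H=V$. Consider a nearby feasible pair with $WH=V$, and put $\alpha=W_{12}H_{21}\ge1$ and $\beta=W_{21}H_{12}\ge1$. The four numbers
\[
W_{11}H_{12},\qquad W_{12}H_{22},\qquad W_{21}H_{11},\qquad W_{22}H_{21}
\]
have sum $V_{12}+V_{21}=8$ and product $\alpha(5-\alpha)\beta(5-\beta)$. By the inequality of arithmetic and geometric means, this product is at most $16$. As $\alpha$ and $\beta$ are close to $1$, we must have $\alpha=\beta=1$, and the four numbers all equal $2$. Hence $(W,H)=(\bar W,\bar H)$, and $\bar x=(\bar W,\bar H)$ is an isolated zero of $f$.

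The feasible pair $(\bar W+tI,\bar H-tI)$ has product $V-t^2I$, so its objective is $O(t^4)$. Take an irrational $\lambda\in(2+1/\gamma,4)$. The set $\{x\in\mathcal S:f(x)<\|x-\bar x\|^\lambda\}$ is relatively open in $\mathcal S$ and has points arbitrarily close to $\bar x$. It therefore contains a nonempty open subset of $\R^8$ on which Lemma~\ref{lem:slow} applies.
\end{proof}

\end{document}
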